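# Adaptive MALA Is Ergodic without Drift Truncation or Step-Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis-adjusted Langevin algorithm (MALA) when its step size is learned online from the acceptance rate. Existing guarantees truncate the gradient and confine the step size to a compact interval, so that all kernels in use are geometrically ergodic. We remove both modifications. For smooth targets with Gaussian or lighter tails, not necessarily log-concave, the unmodified algorithm converges in total variation and satisfies a strong law of large numbers. This holds in every dimension, from every initial condition and for every desired acceptance rate. It includes targets for which no fixed-step kernel mixes at a polynomial rate. The strong law extends to preconditioners that are re-estimated at sparse times. We also show that the step size converges in probability when the acceptance equation has a unique root. For lighter-than-Gaussian tails it nevertheless almost surely has no positive limit, even with square-summable learning rates.

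## 1 Introduction

Gradient-based Markov chain Monte Carlo (MCMC) is a standard tool in Bayesian learning and in the training of energy-based models. Its simplest exact instance is MALA, which proposes a noisy gradient step and then accepts or rejects it. MALA is sensitive to its step size, so the step size is usually learned during the run. It is raised when proposals are accepted too often and lowered otherwise. A common goal is the acceptance rate $0.574$ [1].

Learning destroys the Markov property of the samples, and an adaptive sampler can converge to the wrong law [2]. The usual theory excludes this by requiring all kernels in use to mix at a common rate. MALA does not meet this requirement. For a density proportional to $e^{-U}$, MALA with step size $h$ is not geometrically ergodic when $\liminf_{|x|\to\infty}|\nabla U(x)|/|x|>4/h$ [3]. On a Gaussian target this excludes large step sizes, and on a quartic potential it excludes all of them.

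The analyses of adaptive MALA in [4, 5] therefore concern a modified algorithm, with a truncated gradient and a constrained step size. Unconstrained step-size learning has been validated for random-walk proposals [6]. To our knowledge, the question has remained open for MALA, even for strongly log-concave targets. *We prove that neither modification is needed, and that the learning never has to be switched off.*

### 1.1 The adaptive Langevin algorithm

Let $h_n=e^{\theta_n}$ and let $\xi_{n+1}$ be standard Gaussian. The algorithm is

$$
Y_{n+1}=X_n-\tfrac{h_n}{2}\nabla U(X_n)+\sqrt{h_n}\,\xi_{n+1},\qquad
\theta_{n+1}=\theta_n+\eta_n(A_{n+1}-\alpha_*). \tag{1}
$$

Here $A_{n+1}$ is the Metropolis–Hastings acceptance probability of $Y_{n+1}$. We set $X_{n+1}=Y_{n+1}$ with probability $A_{n+1}$, and $X_{n+1}=X_n$ otherwise. The desired acceptance rate is $\alpha_*$ and the learning rate is $\eta_n$. Our main result, Theorem 3, gives convergence in law and almost sure convergence of sample averages, both with a rate.

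### 1.2 Stochastic approximation with slowly mixing noise

The recursion for $\theta_n$ is a stochastic approximation with controlled Markov noise. In the tails of the target, this noise can stay frozen long enough for $\theta_n$ to change by a constant. *For light tails this happens infinitely often, and $\theta_n$ almost surely has no finite limit* (Theorem 5). Ergodicity therefore cannot be deduced from almost sure convergence of the parameter.

Our proof shows that freezes are short and rare. Rejections reduce the step size, and accepted moves in the tails reduce a Lyapunov function on average, so a freeze does not last much longer than $1/\eta_n$ steps. A density bound for slowly adapted reversible chains (Lemma 3) then shows that the adaptation seldom steers the chain into the tails. That bound needs no mixing assumption.

## 2 Definitions and Notation

**[Constants]** The letters $c,C$ denote positive constants that may change from line to line. They may depend on the target and on the inputs of the algorithm, but not on $n$, $x$ or $h$. We write $\ell=\log n$. Estimates involving $n$ are asserted for all large $n$.

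**[Total variation]** $\|\mu-\nu\|_{TV}=\sup_H|\mu(H)-\nu(H)|$. The law of $X$ is $\mathcal L(X)$.

**[Dirichlet form]** For a kernel $P$ reversible with respect to $\nu$, we set $\mathcal E(w)=\langle w,(I-P)w\rangle_{L^2(\nu)}$.

**[Adaptive chain]** An $(\mathcal F_k)$-adapted process $(X_k,\theta_k)$ is an adaptive chain for the kernels $(P_\theta)$ if $\mathcal L(X_{k+1}\mid\mathcal F_k)=P_{\theta_k}(X_k,\cdot)$. It has *speed* $\eta$ if $|\theta_{k+1}-\theta_k|\le\eta$ for all $k$.

**[Langevin kernel]** Let $\pi\propto e^{-U}$. Given $x,y$ and $h$, put

$$
\Delta=U(y)-U(x),\qquad
\xi=\frac{y-x+\frac h2\nabla U(x)}{\sqrt h},\qquad
\zeta=\frac{x-y+\frac h2\nabla U(y)}{\sqrt h}.
$$

The acceptance probability is $A=1\wedge\exp(-\Delta+|\xi|^2/2-|\zeta|^2/2)$. An accepted proposal is called a *move*. Moves have density

$$
p_h(x,y)=b_d\,h^{-d/2}\min\{e^{-|\xi|^2/2},\,e^{-\Delta-|\zeta|^2/2}\}\le b_d\,h^{-d/2}\,\frac{\pi(y)}{\pi(x)}, \tag{2}
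$$

where $b_d$ is the Gaussian normalizing constant. The probability of a move is $\alpha(x,h)=\int p_h(x,y)\,dy$. The resulting $\pi$-reversible kernel is $P_h$.

## 3 Assumptions for the adaptive Langevin algorithm

The initial values $X_1\in\mathbb R^d$ and $\theta_1\in\mathbb R$ are arbitrary. We take $U\in C^2(\mathbb R^d)$, normalized so that $\min U=1$, and assume the following.

- **(A1)** $U(x)\to\infty$ as $|x|\to\infty$, and $\liminf_{|x|\to\infty}|\nabla U(x)|^2/U(x)>0$.
- **(A2)** $\|\nabla^2U\|\le C(1+|\nabla U|)^\rho$ for some $0\le\rho<1$.
- **(A3)** $0<\alpha_*<1$, and the learning rates are deterministic with $cn^{-\gamma}\le\eta_n\le Cn^{-\gamma}$ for some $0<\gamma<1$.

Assumption (A1) is a Polyak–Łojasiewicz inequality imposed only at infinity. Assumption (A2) is a generalized smoothness condition of the type studied in [7]. Both hold in the following cases.

- The Hessian is bounded and $\langle\nabla U(x),x\rangle\ge c|x|^2-C$. This covers smooth strongly log-concave targets and Gaussian mixtures with a common covariance.
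- $U$ is a nonconstant polynomial whose leading homogeneous part is positive away from the origin. This covers double wells and lattice $\phi^4$ models.

We record some consequences. Let $G=1+|\nabla U|$. By (A2), $G^{1-\rho}$ is Lipschitz. Hence

$$
|y-x|\le cG(x)^{1-\rho}\ \Longrightarrow\ \tfrac12G(x)\le G(y)\le2G(x),\quad\|\nabla^2U(y)\|\le CG(x)^\rho. \tag{3}
$$

Moreover,

$$
|x|^2\le CU(x),\qquad U\le CG^2,\qquad G^{2-\rho}\le CU. \tag{4}
$$

For the first bound, note that $\sqrt U$ decreases at rate at least $c$ along unit-speed steepest descent, until a fixed sublevel set is reached. The second is (A1). For the third, when $G(x)$ is large, a step of length $cG(x)^{1-\rho}$ along $-\nabla U(x)$ lowers $U$ by at least $cG(x)^{2-\rho}$.

Finally, with $q=2/(1-\rho)$ and $R\ge1$,

$$
\sup_{|x|\le R}(U+G^2)\le CR^q,\qquad\pi(|x|>R)\le Ce^{-cR^2},\qquad\pi(U>u)\le Ce^{-u/2}. \tag{5}
$$

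## 4 A Lyapunov function and the projected scheme

Set $\varepsilon=(1-\rho)/100$ and $V=\exp(U^\varepsilon)$. The following drift inequality holds for all step sizes at once. Its negative term is proportional to the probability of a move.

**Lemma 1.** *There is $u_0$ such that, for all $h>0$ and all $x$ with $U(x)\ge u_0$,*

$$
\frac{P_hV(x)}{V(x)}\le1-\frac{\varepsilon(1\wedge h)}{4U(x)}\,\alpha(x,h)+\frac1{V(x)}. \tag{6}
$$

*Moreover, $P_hV\le V+C$ for all $x$ and $h$.*

*Proof.* Write $u=U(x)$, $r=u^\varepsilon$, $\lambda=\varepsilon r/u$, $g=|\nabla U(x)|$ and $s=hg^2$. Concavity of $t\mapsto t^\varepsilon$ gives

$$
P_hV(x)/V(x)-1\le\mathbb E[A(e^{\lambda\Delta}-1)],
$$

where the expectation is over the proposal $y$. Also $Ae^{\lambda\Delta}\le A^\lambda e^{\lambda\Delta}\le e^{\lambda|\xi|^2/2}$ and $\lambda\le1/100$. Thus $P_hV\le CV$ everywhere, and the last assertion follows from (6).

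Let $u$ be large. Call a term *negligible* if it is $O(e^{-r^2/8})$ uniformly in $h$. By the bound just given and the formula for $A$, the events

$$
\{|\xi|>r\},\qquad\{|\xi|\le r,\ \Delta>r^2\},\qquad\{|\xi|\le r,\ |\Delta|\le r^2,\ |\zeta|>2r\}
$$

contribute negligibly to $\mathbb E[A(1+e^{\lambda\Delta})]$. Since $V(x)=e^r$ and $\lambda\ge\varepsilon/u$, it suffices to prove that

$$
\mathbb E[A(e^{\lambda\Delta}-1)]\le-\tfrac\lambda4(1\wedge h)\,\alpha(x,h)+\text{negligible}. \tag{7}
$$

We use repeatedly that $u\ge r^{100}$. We also use that $U(y)\ge u/2$ implies $|\nabla U(y)|\ge c\sqrt u$, and hence $|\nabla U(y)|^{1-\rho}\ge cr^{50}$. Let $h_0$ be a large constant.

***Case 1: $h\ge h_0$.*** If $|\xi|\le r$, then $|y|\ge hg/2-|x|-r\sqrt h\ge ch\sqrt u$. By (4), $U(y)\ge2u$ once $h_0$ is large enough. So $\alpha(x,h)$ and the left side of (7) are both negligible.

***Case 2: $h<h_0$ and $s\le r^{10}$.*** Let $\nu=\nabla U(x)/g$. If $|\xi|\le r$, then $|y-x|\le2\sqrt s\,r^5/g=o(1)$. Taylor's formula, (3) and $g^{2-\rho}\ge cr^{100}$ give

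$$
\Delta=-\tfrac s2+\sqrt s\,\langle\nu,\xi\rangle+O(sr^{-90}),\qquad\zeta=-\xi+\sqrt s\,\nu+O(sr^{-95}).
$$

The leading terms cancel in the acceptance ratio, so $1-A=O(sr^{-90})$. Also $|\Delta|\le3\sqrt s\,r^5$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we obtain

$$
A(e^{\lambda\Delta}-1)\le\lambda\big(-\tfrac s2+\sqrt s\,\langle\nu,\xi\rangle+O(sr^{-80})\big).
$$

The middle term integrates to zero over $\{|\xi|\le r\}$. The integral is therefore at most $-\lambda s/4\le-\lambda h/4$, which gives (7).

***Case 3: $h<h_0$ and $s>r^{10}$.*** Define

$$
Z=\{y:|\xi|\le r,\ |\Delta|\le r^2,\ |\zeta|\le2r\},\qquad m_0=\int_Zp_h(x,y)\,dy,\qquad m_1=\int_{\Delta<-r^2}p_h(x,y)\,dy.
$$

Up to a negligible term, $\alpha(x,h)=m_0+m_1$. We show that moves into $Z$ are outweighed by moves into a downhill translate of $Z$.

Suppose that $Z$ is nonempty. Pick $y_0\in Z$ and let $g_0=|\nabla U(y_0)|$. We claim that $\sqrt h\,g_0\ge cr^5$. This is clear if $h\ge r^{10}/u$. Otherwise (4) gives

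$$
|y_0-x|\le r^{10}g/u+r^6/\sqrt u\le Cr^{10}g^{\rho-1}+r^{-44}=o(1).
$$

Then $g_0\ge g/3$ by (3), and the claim follows from $s>r^{10}$.

Let $v=-r^3\nabla U(y_0)/g_0^2$, so that $|v|/\sqrt h=O(r^{-2})$. Both $Z$ and $Z+v$ lie in the ball of radius $3r\sqrt{h_0}$ about $y_0$. By (3), on this ball $\|\nabla^2U\|\le Cg_0^\rho$ and $|\nabla U-\nabla U(y_0)|=o(g_0)$. Replacing $y\in Z$ by $y+v$ therefore lowers $\Delta$ by $(1+o(1))r^3$, and changes $\xi$ and $\zeta$ by $O(r^{-2})$. By (2),

$$
p_h(x,y+v)\ge\tfrac12p_h(x,y)\quad\text{for }y\in Z,\qquad\Delta\le-r^3/2\quad\text{on }Z+v.
$$

Since $\lambda r^3\to0$, the function $e^{\lambda\Delta}-1$ is at most $2\lambda r^2$ on $Z$, at most $-\lambda r^2/2$ on $\{\Delta<-r^2\}$, and at most $-\lambda r^3/4$ on $Z+v$. Up to a negligible term, the left side of (7) is at most

$$
2\lambda r^2m_0-\tfrac12\lambda r^2m_1-\lambda\big(\tfrac14r^3-\tfrac12r^2\big)\tfrac{m_0}2\le-\lambda(m_0+m_1).
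$$

The same bound holds when $Z$ is empty. ∎

**Lemma 2.** *There are $h_1\ge1$ and $s_0>0$ such that $\alpha(x,h)\le\alpha_*/2$ whenever $h\ge h_1$, and $\alpha(x,h)\ge(1+\alpha_*)/2$ whenever $hG(x)^2\le s_0$.*

*Proof.* For large $U(x)$ the first claim follows from Case 1 above. On a sublevel set of $U$, (2) gives $\alpha(x,h)\le Ch^{-d/2}$. For the second claim, let $hG(x)^2\to0$ with $\xi$ bounded. By (3), both $\Delta$ and $\xi+\zeta=\frac{\sqrt h}2(\nabla U(x)+\nabla U(y))$ tend to zero, uniformly in $x$. Hence $A\to1$. ∎

We can now locate the iterates. Define

$$
D_n=\{U\le(10\ell)^{1/\varepsilon}\},\qquad\underline\theta=\log\frac{s_0}{\max_{D_n}G^2},\qquad\overline\theta=\log h_1,\qquad I_n=[\underline\theta-1,\overline\theta+1].
$$

By (4), for $x\in D_n$ and $\log h\in I_n$ we have

$$
|x|,\ U(x),\ G(x),\ 1/h\le\ell^C,\qquad h\le C,\qquad|I_n|\le C\log\ell. \tag{8}
$$

**Theorem 1.** *Assume (A1)–(A3). Let $\Omega_n$ be the event that $(X_k,\theta_k)\in D_n\times I_n$ for all $n/2\le k\le2n$. Then $\mathbb P(\Omega_n^c)\le Cn^{-8}$.*

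*Proof.* Lemma 1 gives $\mathbb EV(X_k)\le Ck$. Since $V>n^{10}$ outside $D_n$, all of $X_1,\dots,X_{2n}$ lie in $D_n$ except with probability $Cn^{-8}$.

Suppose that they do, and that $\theta_m>\overline\theta+1$ for some $m\in[n/2,2n]$. Let $j$ be the least index such that $\theta_k\ge\overline\theta$ for all $j\le k\le m$. Put

$$
t=\sum_{k=j}^{m-1}\eta_k,\qquad M=\sum_{k=j}^{m-1}\eta_k\big(A_{k+1}-\alpha(X_k,h_k)\big).
$$

Lemma 2 gives $M\ge ct+\theta_m-\theta_j$. For each fixed pair $(j,m)$ we apply Azuma's inequality.

- If $j\ge n/4$, then $\theta_j\le\overline\theta+1/2$, so $M\ge ct+1/2$. Here $\sum\eta_k^2\le Cn^{-\gamma}t$, so the probability is at most $\exp(-cn^\gamma)$.
- If $j<n/4$, then $M\ge ct-C$. Here $t\ge cn^{1-\gamma}$ and $\sum\eta_k^2\le Ct$, so the probability is at most $\exp(-cn^{1-\gamma})$.

Sum over $j$ and $m$. The event $\theta_m<\underline\theta-1$ is treated symmetrically, with the second part of Lemma 2. ∎

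For each $n$ we define a *projected scheme* $(\hat X_k,\hat\theta_k)$, $n/2\le k\le2n$, which serves only the analysis. It follows (1) with the same random inputs, except for two changes. Moves out of $D_n$ are cancelled, and $\hat\theta_{k+1}$ is projected onto $I_n$. The parameter update uses the ordinary acceptance probability $\hat A_{k+1}$ of the proposal.

The scheme starts from the state of (1) at time $\lceil n/2\rceil$ if that state lies in $D_n\times I_n$, and from a fixed point of this set otherwise. The two processes agree on $\Omega_n$. Put

$$
\eta=\max_{n/2\le k\le2n}\eta_k,\qquad L=2\lceil\ell\rceil\lceil\ell/\eta\rceil=O(n^\gamma\ell^2).
$$

**Theorem 2.** *Under (A1)–(A3), for $n/2\le k\le2n-L$, almost surely*

$$
\|\mathcal L(\hat X_{k+L}\mid\mathcal F_k)-\pi\|_{TV}\le\exp(-\ell^c).
$$

The proof is postponed to Section 6. We first draw the consequences for the original algorithm.

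## 5 Analyzing the adaptive Langevin algorithm

**Theorem 3.** *Under (A1)–(A3) there is $c>0$ such that the iterates of (1) satisfy*

$$
\|\mathcal L(X_n)-\pi\|_{TV}=O\big(e^{-(\log n)^c}\big).
$$

*Moreover, for every measurable $f$ of at most polynomial growth, almost surely*

$$
\frac1n\sum_{k=1}^nf(X_k)-\int f\,d\pi=O\big(e^{-(\log n)^c}\big). \tag{9}
$$

*Proof.* The first assertion follows from Theorem 1 and from Theorem 2 with $k=n-L$.

For the second, note that $|f|\le\ell^C$ on $D_n$ and, by (4), $\int_{D_n^c}|f|\,d\pi\le1/n$. After decreasing $c$, Theorem 2 gives

$$
\Big|\mathbb E[f(\hat X_k)\mid\mathcal F_{k-L}]-\int f\,d\pi\Big|\le e^{-\ell^c},\qquad n<k\le2n. \tag{10}
$$

Group the variables $f(\hat X_k)-\mathbb E[f(\hat X_k)\mid\mathcal F_{k-L}]$ by the residue of $k$ modulo $L$. Each group is a martingale difference sequence with at most $2n/L$ terms, all bounded by $\ell^C$. By Azuma's inequality and a union bound, with probability at least $1-1/n$ every partial sum in every group has modulus at most $\ell^C\sqrt{n/L}$. On the intersection of this event with $\Omega_n$,

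$$
\max_{n<m\le2n}\Big|\sum_{k=n+1}^m\Big(f(X_k)-\int f\,d\pi\Big)\Big|\le ne^{-\ell^c}+\ell^Cn^{(1+\gamma)/2}.
$$

Apply the Borel–Cantelli lemma along $n=2^j$ and sum over the dyadic blocks. ∎

**Remark 1.** Theorem 3 also holds for the dual averaging iterates of [8], namely

$$
\theta_{n+1}=\mu+\eta_n\sum_{k\le n}(A_{k+1}-\alpha_*),\qquad\eta_n=b\sqrt n/(n+n_0).
$$

This is (1) with $\gamma=1/2$ and the extra increment $-(1-\eta_n/\eta_{n-1})(\theta_n-\mu)$. The extra increment is always $O(n^{-1/2})$, and it points towards $\mu$ after finitely many steps. If we take $h_1>e^\mu$, it reinforces the drift used in Theorem 1. In the projected scheme it is $O(\ell/n)=o(\eta)$, so Section 6 applies with $\eta$ doubled.

### 5.1 A note on learned preconditioners

One often learns a covariance matrix $S_n$ as well, and proposes

$$
Y_{n+1}=X_n-\tfrac{h_n}2S_n\nabla U(X_n)+\sqrt{h_n}\,S_n^{1/2}\xi_{n+1}. \tag{11}
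$$

We allow any learning rule that satisfies the following condition.

- **(A4)** $S_n$ is symmetric and $\mathcal F_n$-measurable, with eigenvalues in a fixed interval $[\Lambda^{-1},\Lambda]$. It changes only at deterministic times, of which $O(n^\beta)$ precede $n$, where $\beta<1-\gamma$.

An example is a clipped sample covariance that is recomputed whenever the length of the run doubles. The individual changes need not be small.

**Theorem 4.** *Under (A1)–(A4), the strong law (9) holds for the algorithm with proposals (11).*

*Proof.* In the coordinates $S^{-1/2}x$, the kernel with preconditioner $S$ is the Langevin kernel of $U(S^{1/2}\,\cdot)$. These potentials satisfy (A1) and (A2) with constants uniform in $S$. The values of $U$, $V$ and $\alpha$ do not depend on the coordinates, and $G$ changes by a bounded factor. Hence Lemmas 1 and 2 hold uniformly in $S$, and Theorem 1 follows as before.

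Let the projected scheme use the same matrices $S_k$. Conditionally on $\mathcal F_{k-L}$, Theorem 2 applies whenever no change of preconditioner is scheduled in $[k-L,k]$. So (10) holds for all but $O(n^\beta L)$ indices. These contribute at most $\ell^Cn^{\beta+\gamma}$ to the sum, and $\beta+\gamma<1$. ∎

### 5.2 Relation to earlier work

The closest results are those of Atchadé [4] and of Marshall and Roberts [5]. They use a bounded drift and constrained parameters, and obtain ergodicity from geometric drift conditions. They can update the covariance at every step, which Theorem 4 does not allow.

Vihola [6] and Andrieu, Tadić and Vihola [9] analyze unconstrained scale adaptation for random-walk proposals. Other general results rest on uniform ergodicity [10], subgeometric drift conditions [11], simultaneous Wasserstein contraction [12], or bounded jumps with no adaptation outside a compact set [13]. Theorem 3 needs no change to the algorithm, and it covers kernels that mix more slowly than any polynomial (Remark 2).

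Several devices in our proof are known.

- Comparison with a constrained copy driven by the same noise is used in [14, 15] for stochastic approximation and in [16] for adaptive MCMC.
- Lyapunov functions that combine the state with the parameter divided by the learning rate appear in [9].
- Coupling with a frozen kernel is from [2], and sparse updates are studied in [17].
- We use odd cycles to bound the bottom of a spectrum [18], the passage from a Lyapunov function to a functional inequality [19], and weak Poincaré inequalities [20].

The main additional ingredients are Lemmas 1 and 3.

## 6 Analysis of the projected scheme

### 6.1 A density bound for general adaptive chains

Coupling with a frozen kernel is accurate for only about $\eta^{-1/2}$ steps. The next lemma controls an adaptive chain for a time of order $\eta^{-1}$, however the parameter is updated.

**Lemma 3.** *Let $(P_\theta)_{\theta\in\mathbb R}$ be reversible with respect to a probability density $\nu$. Suppose that $P_\theta$ either stays put or moves with density $p_\theta(x,y)$. Assume that, for some $\kappa>0$ and $0<\sigma\le1$,*

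$$
p_{\theta'}\le e^{\kappa|\theta-\theta'|}p_\theta,\qquad I+P_\theta\succeq\sigma I\ \text{ on }L^2(\nu).
$$

*Put $K=2\kappa/\sigma$. Let $(X_j,\theta_j)_{0\le j\le m}$ be an adaptive chain of speed $\eta$, with $m\eta\le1/K$, whose parameters lie in a deterministic interval of length $2/K$. If $B\in\mathcal F_0$ and $\mathbb P(B,X_0\in dx)=f(x)\,\nu(dx)$, then for every measurable $H$,*

$$
\mathbb P(B,X_m\in H)\le e^2\,\|f\|_{L^2(\nu)}\,\nu(H)^{1/2}.
$$

*Proof.* For functions $w(x,\theta)=w_\theta(x)$, define

$$
\|w\|_{\mathcal H}^2=\frac1{2K}\int_{\mathbb R}\big(K^2\|w_\theta\|^2+\|w'_\theta\|^2\big)\,d\theta.
$$

The inner norms are those of $L^2(\nu)$, and the prime denotes $\partial_\theta$. The corresponding scalar Sobolev space has reproducing kernel $e^{-K|\theta-\theta'|}$. Therefore a finite measure $\nu(dx)\mu(x,d\theta)$ has dual norm

$$
\|\mu\|_*^2=\int\nu(dx)\iint e^{-K|\theta-\theta'|}\,\mu(x,d\theta)\,\mu(x,d\theta').
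$$

We follow this norm for the law of the chain restricted to $B$.

*The sampling step.* The passage from $(X_j,\theta_j)$ to $(X_{j+1},\theta_j)$ is dual to the map $w_\theta\mapsto P_\theta w_\theta$. We claim that this map is a contraction of $\mathcal H$. Writing the Dirichlet forms as integrals over pairs $(x,y)$ and applying Cauchy–Schwarz gives

$$
|\langle v,(P_{\theta+t}-P_\theta)w\rangle|\le(e^{\kappa|t|}-1)\,\mathcal E_\theta(v)^{1/2}\mathcal E_\theta(w)^{1/2}.
$$

So for almost every $\theta$ we have $(Pw)'=Pw'+z$, where $|\langle v,z\rangle|\le\kappa\,\mathcal E(v)^{1/2}\mathcal E(w)^{1/2}$ for all $v$. Since $\mathcal E(v)\le2\|v\|^2$, it follows that $\|z\|^2\le2\kappa^2\mathcal E(w)$.

By the spectral theorem, $\mathcal E(Pv)\le\mathcal E(v)$ and $\|v\|^2-\|Pv\|^2\ge\sigma\mathcal E(v)$. The integrand of the $\mathcal H$-norm therefore changes by at most

$$
-K^2\sigma\,\mathcal E(w)-\sigma\,\mathcal E(w')+2\kappa\sqrt{\mathcal E(w)\mathcal E(w')}+2\kappa^2\mathcal E(w)
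\le\big(-K^2\sigma+\kappa^2/\sigma+2\kappa^2\big)\mathcal E(w)\le0.
$$

Hence the sampling step does not increase $\|\mu\|_*$.

*The adaptation step.* The passage from $(X_{j+1},\theta_j)$ to $(X_{j+1},\theta_{j+1})$ leaves $x$ unchanged and displaces each parameter by at most $\eta$. Since $\mu$ is nonnegative, $\|\mu\|_*^2$ grows by a factor of at most $e^{2K\eta}$.

Initially $\|\mu\|_*\le\|f\|$, so at time $m$ we have $\|\mu\|_*\le e\|f\|$. The reproducing kernel is at least $e^{-2}$ on the range of the parameters. Hence the marginal density $x\mapsto\mu(x,\mathbb R)$ has norm at most $e^2\|f\|$. Cauchy–Schwarz completes the proof. ∎

### 6.2 Verifying the hypotheses

Let $\hat P_\theta$ be the kernel of the projected scheme, with $h=e^\theta$. It is reversible with respect to $\hat\pi=\pi(\cdot\mid D_n)$. For $\theta\notin I_n$ we use the kernel at the nearest endpoint of $I_n$. We have

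$$
\big|\partial_\theta|\xi|^2\big|\le|x-y|^2/h+h|\nabla U(x)|^2/4,
$$

and similarly for $\zeta$. By (2) and (8), the first hypothesis of Lemma 3 holds with $\kappa=\ell^C$. The second hypothesis only excludes near-periodicity.

**Lemma 4.** *For all $\theta\in I_n$, $\;I+\hat P_\theta\succeq\ell^{-C}I$ on $L^2(\hat\pi)$.*

*Proof.* Extend $\psi\in L^2(\hat\pi)$ by zero. Cancelling the moves out of $D_n$ can only increase $\langle\psi,P_h\psi\rangle$. It therefore suffices to bound from below

$$
Q=\langle\psi,(I+P_h)\psi\rangle_\pi=\tfrac12\iint(\psi(x)+\psi(y))^2\,\pi(x)p_h(x,y)\,dx\,dy+2\int(1-\alpha)\psi^2\,d\pi.
$$

Let $F=\{x:hG(x)^2\le K_0\}$, where $K_0$ is a large constant.

Take $x\in F$ and $y,z$ in the ball of radius $\sqrt h$ about $x$. On this ball $G\le CG(x)$, so $\Delta,\xi,\zeta$ are bounded for each pair among $x,y,z$. Each pair thus has weight $\pi(\cdot)p_h(\cdot,\cdot)\ge ch^{-d/2}\pi(x)$. We use the inequality

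$$
4\psi(x)^2\le3\big[(\psi(x)+\psi(y))^2+(\psi(y)+\psi(z))^2+(\psi(z)+\psi(x))^2\big].
$$

Averaging it over $y,z$ and integrating over $x\in F$ gives $\int_F\psi^2d\pi\le CQ$.

Next, reversibility and the inequality $2|\psi(x)\psi(y)|\le\psi(x)^2V(y)/V(x)+\psi(y)^2V(x)/V(y)$ give

$$
Q\ge\int(1-P_hV/V)\,\psi^2\,d\pi.
$$

Put $\omega=\varepsilon(1\wedge h)/(4U)$. Outside $F$ we have $\omega\ge cU^{-3}$ by (4), and $U$ is large because $h\le C$. For large $K_0$ it follows that $U\ge u_0$ and $1/V\le\omega/2$ there. By (6),

$$
(1-P_hV/V)+(1-\alpha)\ge\omega/2\quad\text{outside }F.
$$

On $F$ the left side is at least $-C$. Therefore

$$
\tfrac12\int_{F^c}\omega\psi^2d\pi\le\tfrac32Q+C\int_F\psi^2d\pi\le CQ.
$$

Finally, $\omega\ge\ell^{-C}$ on $D_n$ by (8). ∎

Lemma 3 now applies with $K=\ell^C$. Define two time scales and three radii by

$$
T=\lfloor1/(K\eta)\rfloor,\qquad N=\lceil n^{\gamma/4}\rceil,\qquad R_3^q=\sqrt\ell,\qquad R_2^q=R_3,\qquad R_1^q=R_2.
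$$

Let $R$ be one of these radii. By (5), the ball of radius $2R$ lies in $D_n$. For $|x|\le2R$ and $\theta\in I_n$, (2), (5) and (8) give

$$
p_h(x,y)\ge h^{-d/2}e^{-CR^q}\ \text{ if }|y-x|\le\sqrt h,\qquad p_h(x,y)\le e^{CR^q}\hat\pi(y)\ \text{ if }y\in D_n. \tag{12}
$$

In particular, from $|x|\le R$ the projected scheme moves with probability at least $e^{-CR^q}$.

### 6.3 Mixing, confinement and return

All times in this subsection lie in $[n/2,2n]$.

**Lemma 5.** *On $\{|\hat X_k|\le R_2\}$ we have $\|\mathcal L(\hat X_{k+N}\mid\mathcal F_k)-\pi\|_{TV}\le e^{-R_1}$.*

*Proof.* First consider the frozen kernel $P=\hat P_{\hat\theta_k}$. Let $B$ be the ball of radius $R_3$ about the origin. Take $y,z\in B$ with $|y-z|\le\sqrt h$. By (12), the absolutely continuous part of $\hat\pi(dy)P^2(y,dz)$ has density at least $e^{-C\sqrt\ell}$ at $(y,z)$.

For general $y,z\in B$, cut the segment between them into $J=\lceil2R_3/\sqrt h\rceil\le\ell^C$ equal pieces. The map from $(y,z)$ to the endpoints of any one piece has Jacobian $J^{-d}$. Hence

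$$
\iint_{B^2}(f(y)-f(z))^2\,dy\,dz\le J^{d+2}\iint_{B^2\cap\{|y-z|\le\sqrt h\}}(f(y)-f(z))^2\,dy\,dz.
$$

The Dirichlet form of $P^2$ is $\|f\|^2-\|Pf\|^2$. For $|f|\le1$ we conclude from (5) that

$$
\operatorname{Var}_{\hat\pi}f\le e^{C\sqrt\ell}\big(\|f\|^2-\|Pf\|^2\big)+Ce^{-cR_3^2}.
$$

Applying this to $f,Pf,P^2f,\dots$ gives

$$
\operatorname{Var}_{\hat\pi}(P^jf)\le\exp(-je^{-C\sqrt\ell})+Ce^{-cR_3^2}.
$$

By (12), the frozen chain makes its first move within $N/2$ steps, except with probability $\exp(-Ne^{-CR_3}/3)$. Given the time of that move, its destination has density at most $e^{CR_3}$ with respect to $\hat\pi$. Its law after $N$ steps is therefore within $e^{CR_3-cR_3^2}$ of $\hat\pi$. Also $\|\hat\pi-\pi\|_{TV}\le1/n$.

Finally,

$$
\|\hat P_\theta(x,\cdot)-\hat P_{\theta'}(x,\cdot)\|_{TV}\le e^{\kapp a|\theta-\theta'|}-1. \tag{13}
$$

So the adaptive and frozen chains can be coupled for $N$ steps with failure probability $C\kappa\eta N^2\le n^{-\gamma/3}$. The sum of these errors is at most $e^{-R_1}$. ∎

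**Lemma 6.** *On $\{|\hat X_k|\le R_1\}$ we have $\|\mathcal L(\hat X_{k+j}\mid\mathcal F_k)-\pi\|_{TV}\le2e^{-R_1}$ for all $N\le j\le T$.*

*Proof.* Condition on $\mathcal F_k$, and let $k+\tau$ be the time of the first move. By (12), $\sum_{i\le T}\mathbb P(\tau\ge i)\le e^{CR_2}$. Also by (12), the measure $\mathbb P(\tau=i,\hat X_{k+i}\in\cdot)$ has $\hat\pi$-density at most $\mathbb P(\tau\ge i)\,e^{CR_2}$.

For $T$ steps the parameter stays within $1/K$ of $\hat\theta_k$. Apply Lemma 3 from time $k+i$ on the event $\{\tau=i\}$, and sum over $i$. This gives

$$
\mathbb P(|\hat X_{k+j-N}|>R_2)\le e^{CR_2}\,\hat\pi(|x|>R_2)^{1/2}\le e^{CR_2-cR_2^2}\le e^{-R_1}.
$$

Lemma 5 handles the last $N$ steps. ∎

The next lemma is the only place in this section where the form of the update (1) is used.

**Lemma 7.** *Given $\mathcal F_k$, the projected scheme visits $\{|x|\le R_1\}$ by time $k+L/2$ with probability at least $1-1/n$.*

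*Proof.* Write $\alpha_j=\alpha(\hat X_j,e^{\hat\theta_j})$. The projection can raise the parameter only when $\hat\theta_j\le\underline\theta$. It then adds at most $\eta_j$, and $\alpha_j\ge1/2$ by Lemma 2. So in all cases

$$
\mathbb E[\hat\theta_{j+1}-\hat\theta_j\mid\mathcal F_j]\le\eta_j(3\alpha_j-\alpha_*)\le\eta(3\alpha_j-c).
$$

Cancelling moves out of $D_n$ can only lower $V$. Suppose that $|\hat X_j|>R_1$. Then Jensen's inequality, (4), (6) and (8) give a constant $C_1$ such that

$$
\mathbb E[\log V(\hat X_{j+1})-\log V(\hat X_j)\mid\mathcal F_j]\le-\ell^{-C_1}\alpha_j+\exp(-cR_1^{2\varepsilon}).
$$

Now define

$$
W_j=3\ell^{C_1}\log V(\hat X_j)+\frac{\hat\theta_j-\min I_n}{\eta}.
$$

The terms in $\alpha_j$ cancel, so $W_j$ has drift at most $-c$ while $|\hat X_j|>R_1$. By (8), $0\le W_j\le C\eta^{-1}\log\ell$. By optional stopping, the probability of avoiding the ball for $\lceil\ell/\eta\rceil$ steps is at most $C(\log\ell)/\ell\le1/e$, from any state. Repeat this $\lceil\ell\rceil$ times. ∎

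*Proof of Theorem 2.* Condition on the first visit given by Lemma 7. Between $L/2$ and $L$ steps remain until time $k+L$. Divide them into at most $\ell^C$ windows with lengths in $[N,T]$. This is possible because $N=o(T)$ and $2\le L/T\le\ell^C$.

By Lemma 6 and (5), a window that starts in $\{|x|\le R_1\}$ also ends there, except with probability $3e^{-R_1}$. Apply Lemma 6 once more to the last window. The total variation error is at most $1/n+\ell^Ce^{-R_1}$, and $R_1$ is a positive power of $\ell$. ∎

## 7 The limiting behaviour of the step size

Let $\bar\alpha(\theta)=\int\alpha(x,e^\theta)\,\pi(dx)$. This function is continuous. By Lemma 2, the equation $\bar\alpha(\theta)=\alpha_*$ has a smallest root $\theta_-$ and a largest root $\theta_+$.

**Theorem 5.** *Assume (A1)–(A3).*

1. *The distance from $\theta_n$ to $[\theta_-,\theta_+]$ tends to zero in probability. In particular, $\theta_n$ converges in probability when the root is unique.*
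2. *If in addition $|\nabla U(x)|^2/U(x)\to\infty$ as $|x|\to\infty$, then almost surely $\theta_n$ has no finite limit.*

*Proof of 1.* For $|x|\le R_1$ and $\theta\in I_n$, (2) and (5) give $P_h(x,D_n^c)\le1/n$. Together with the first hypothesis of Lemma 3, this shows that $\alpha(x,e^\theta)$ changes by at most $e^{-R_1}$ when $\theta$ moves by at most $N\eta$ within $I_n$. Consequently $\bar\alpha$ changes by at most $2e^{-R_1}$.

For $n-L\le k<n$, put $d_k=\hat A_{k+1}-\bar\alpha(\hat\theta_k)$. The preceding bounds and Lemma 5 give

$$
|\mathbb E[d_k\mid\mathcal F_{k-N}]|\le Ce^{-R_1}\quad\text{on }\{|\hat X_{k-N}|\le R_2\}.
$$

By Theorem 2, the complementary event has probability at most $e^{-\ell^c}$. The centred variables $d_k-\mathbb E[d_k\mid\mathcal F_{k-N}]$ split into $N+1$ martingale difference sequences. By Doob's inequality,

$$
\mathbb E\max_{n-L\le j<n}\Big|\sum_{k=j}^{n-1}\eta_kd_k\Big|\le C\eta Le^{-\ell^c}+C\eta\sqrt{NL}\longrightarrow0.
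$$

Fix $t>0$, and work on the part of $\Omega_n$ where this maximum is at most $t$. On $[\theta_++t,\infty)$ we have $\bar\alpha-\alpha_*\le-c_t<0$. The parameter cannot stay in this half-line throughout $[n-L,n]$, since it would then fall by at least $cc_t\ell^2-t>|I_n|$. Starting from its last visit below $\theta_++t$, we get $\theta_n\le\theta_++2t+\eta$. The lower bound is symmetric.

*Proof of 2.* The descent argument for (4) now gives $U(y)/|y|^2\to\infty$. Write $g=|\nabla U(y)|$, so that $|y|^2+U(y)=o(g^2)$ as $|y|\to\infty$. Uniformly for $|x|\le1$ and for $h$ in a compact subset of $(0,\infty)$,

$$
p_h(x,y)=e^{-(1+o(1))hg^2/8},\qquad\alpha(y,h)\le e^{-(1+o(1))hg^2/8}. \tag{14}
$$

The first estimate follows directly from (2). For the second, fix a small $t>0$. A proposal from $y$ lands in $\{|z|\le tg\}$ with probability at most $\exp(-(1-Ct-o(1))hg^2/8)$. By (2), moves to the complement have mass at most $C\pi(|z|>tg)/\pi(y)$, which decays faster than $e^{-Mg^2}$ for every $M$. Now let $t\to0$.

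Choose $\beta\in(\gamma,1)$ and $\delta>0$ with $\gamma<\beta e^{-2\delta}$ and $\beta e^{2\delta}<1$. For rational $a$, let $\mathcal C_a$ be the event that $\theta_n$ converges to a point of $(a-\delta,a+\delta)$. It suffices to show that $\mathbb P(\mathcal C_a)=0$.

Pick $y_n$ with $e^a|\nabla U(y_n)|^2/8=\beta\log n$, and let $B_n$ be the unit ball about $y_n$. By (3), $|\nabla U|=(1+o(1))|\nabla U(y_n)|$ on $B_n$. If $|X_n|\le1$ and $|\theta_n-a|\le\delta$, then (14) gives

$$
\mathbb P(X_{n+1}\in B_n\mid\mathcal F_n)\ge1/n.
$$

By Theorem 3, the times with $|X_n|\le1$ have positive density. The conditional Borel–Cantelli lemma shows that, almost surely on $\mathcal C_a$, $X_{n+1}\in B_n$ infinitely often.

Suppose that $X_{n+1}\in B_n$ and $|\theta_{n+1}-a|\le\delta$. Consider the longest following stretch whose learning rates sum to at most $\delta$. It has $O(n^\gamma)$ steps, and $|\theta_k-a|\le2\delta$ throughout. Until a move occurs, (14) gives $\alpha(X_k,h_k)=o(n^{-\gamma})$. So, with conditional probability tending to one, no move occurs and $\sum\eta_kA_{k+1}=o(1)$ over the stretch. The parameter then falls by at least $\alpha_*\delta/2$.

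Let $E_j$ be the event that no fall of this size begins after time $j$. On $\mathcal C_a\cap E_j$, the conditional probability $\mathbb P(E_j\mid\mathcal F_n)$ tends to one by Lévy's zero–one law. Yet we have just shown that it is at most $1/2$ infinitely often. Hence $\mathcal C_a\cap E_j$ is null. Since $\mathcal C_a\subseteq\bigcup_jE_j$, the claim follows. ∎

**Remark 2.** Under the hypothesis of part 2, fix $h$ and take a unit ball on which $hg^2/8\sim2\log j$. This ball has $\pi$-mass $j^{-o(1)}$. By (14), a stationary fixed-step chain makes no move in $j$ steps with probability $j^{-o(1)}$. Thus $\int\|P_h^j(x,\cdot)-\pi\|_{TV}\,\pi(dx)$ decays more slowly than every power of $j$, for every $h$.

## 8 Conclusions

We proved that MALA with an unconstrained, continually learned step size and an untruncated gradient samples correctly from every target satisfying (A1) and (A2). The proof needs neither a polynomial mixing rate for the kernels nor almost sure convergence of the step size, and both can fail in this class.

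We have not optimized the exponent in the rate or tracked the dependence on dimension. The analysis does not cover $\gamma=1$, tails heavier than Gaussian, or an unconstrained covariance updated at every step. Hamiltonian Monte Carlo with several leapfrog steps also remains open, since its move densities need not satisfy the first hypothesis of Lemma 3.
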